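# A Complexity Dichotomy for Optimal Pricing in Linear-Quadratic Games with Nonlinear Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of optimal pricing in linear-quadratic network games by the form of the interaction between agents. Actions are bounded by a capacity, and the monopolist selects the equilibrium if there are several. Fix a family of continuous nonnegative interaction functions that either consists of non-decreasing functions or is closed under weighted sums. Two classes are tractable: the non-decreasing supermodular functions, and the functions $\phi$ for which $\phi(\sqrt u)^2$ is concave in $u$. If the family lies in one of them, pricing has a fully polynomial approximation scheme on every network, provided that the data are polynomially bounded and the functions are Hölder continuous and efficiently computable. Otherwise, the optimal revenue is NP-hard to approximate within some constant factor, even on acyclic networks of bounded degree, where the equilibrium is unique. In particular, unless P = NP, the pairwise interaction $\sum_jG_{ij}f(x_j)$ is tractable exactly when $f$ is non-decreasing, and CES interaction with a positive exponent is tractable exactly when the exponent is at most 2.

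## I. Introduction

The value of a good to a consumer often depends on how much of it her peers use. Linear-quadratic games [2] are the standard description of this dependence. Their basic form has linear peer effects, but the effects may also saturate, require a critical mass, or be driven by the most active peers [5]–[7].

A monopolist who sets individual prices in such a market faces a bilevel problem, since her revenue is determined at an equilibrium. For linear interaction, the optimal prices have a closed form [3], [4]. Cai, Zhang and Wai [1] considered the interaction $\sum_jG_{ij}f(x_j)$ with $f$ concave and non-decreasing. They showed that pricing is a strongly concave program when the network weights satisfy diagonal dominance conditions, and they left other forms of nonlinearity for future work.

This paper asks which nonlinearities can be priced efficiently on all networks. We allow an agent's marginal utility to depend on her neighbors through an arbitrary continuous nonnegative function. The answer does not involve the strength of the network, and concavity is not the dividing line.

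Earlier work treats particular models. Targeting under concave or convex responses is studied in [5], and pricing with nonlinear own utility and linear spillovers in [8]. Hardness is known when the seller is restricted to two prices [3], and for indivisible goods under various externalities [9]–[11]. Classifications over all admissible local rules exist for equilibrium existence in public goods games [13] and for finite-valued constraint satisfaction [12]. From the latter we borrow the plan of showing that every family outside the tractable classes can express MAX-CUT. Its theorem does not apply here, because our actions are continuous and the functions enter only through the agents' payoffs.

Our results, for games with a capacity on actions, are as follows.

- We give two classes of interaction functions, *supermodular* and *root-concave*, for which near-optimal prices can be computed on every network under mild regularity (Theorem 1). The second class contains every concave function.
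- We prove that there is no third class. Any family that is monotone or closed under weighted sums, and lies in neither class, is NP-hard to approximate within some constant factor (Theorem 2). For bounded functions this also holds without a capacity.
- We make the boundary explicit for the model of [1] (Corollary 2) and for smooth, strictly increasing models $g(\sum_jG_{ij}f(x_j))$ (Theorem 3).

The tools behind Theorem 1 are standard. Supermodular maximization on a grid follows [14], [15], [20], and passing to squared variables is a classical source of hidden convexity [16], [17]. The main contribution is Theorem 2, which shows that these two tools account for every tractable case.

## II. Network Game & Optimal Pricing

There are $n$ agents. Agent $i$ chooses $x_i\in X=[0,R]$ and, at price $p_i\in\mathbb R$, receives
$$\pi_i(x;p_i)=\big(\phi_i(x)+a_i-p_i\big)x_i-b_ix_i^2,\tag{1}$$
where $a_i,b_i>0$. The capacity $R$ keeps the revenue finite when no spectral condition is imposed. For bounded interactions we also consider $R=\infty$, meaning $X=\mathbb R_+$.

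An *interaction function* is a continuous map $\phi:\mathbb R_+^k\to\mathbb R_+$ with $k\ge1$. A *library* $\Phi$ is a set of interaction functions, possibly with different $k$. In a *$\Phi$-game*, each agent $i$ either is a *source*, with $\phi_i=0$, or has
$$\phi_i(x)=\phi(x_{j_1},\dots,x_{j_k})$$
for some $\phi\in\Phi$ and distinct agents $j_1,\dots,j_k\ne i$. The arcs $j_l\to i$ form the network. We consider two kinds of libraries.

- $\Phi$ is *monotone* if all its members are non-decreasing. This is the case of strategic complements.
- $\Phi$ is *additive* if, along with each $\phi$, it contains every sum $\sum_eG_e\,\phi(x^{(e)})$ with positive rational weights and disjoint blocks of arguments $x^{(e)}$.

The pairwise model of [1] is the additive library of all sums $\sum_jG_jf(x_j)$.

A profile $x$ is a Nash equilibrium (NE) if each $x_i$ is the projection of $(\phi_i(x)+a_i-p_i)/(2b_i)$ onto $X$. On an acyclic network the NE is unique for every $p$. The monopolist solves
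$$J^\star=\max_{p,\,x}\ p^\top x\quad\text{s.t. } x\text{ is an NE at prices }p.\tag{2}$$
Thus she selects the equilibrium when there are several. As in [1], [3], the prices can be eliminated.

**Lemma 1.** *Let $p_i(x)=a_i+\phi_i(x)-2b_ix_i$ and*
$$J(x)=\sum_{i=1}^n x_i\big(a_i+\phi_i(x)-2b_ix_i\big).\tag{3}$$
*Every $x\in X^n$ is an NE at prices $p(x)$, with revenue $J(x)$. Moreover, $J^\star=\max_{X^n}J$.*

The first claim follows from the NE condition. That condition also gives $p_i\le p_i(x)$ whenever $x$ is an NE at $p$ and $x_i>0$. Hence $p^\top x\le J(x)$, which proves the second claim.

The following assumption is used only by the algorithms.

**Assumption 1.** *For a fixed $\gamma\in(0,1]$, the instance includes an integer $W\ge2$ such that:*

1. *$a_i,b_i,R$ are rationals in $[1/W,W]$, and $\phi_i(0)\le W$;*
2. *$|\phi_i(x)-\phi_i(y)|\le W\|x-y\|_\infty^\gamma$ on $X^n$;*
3. *$\phi_i$ can be evaluated at a rational point to $\ell$ bits in time polynomial in $\ell$ and in the sizes of the point and the instance.*

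## III. Main Results

We first describe the two tractable classes and then show that they are the only ones. Square roots of vectors are taken entrywise.

### A. Two Tractable Classes

Let $\mathcal S$ be the class of non-decreasing interaction functions that are supermodular:
$$\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y).$$
Let $\mathcal C$ be the class of *root-concave* interaction functions, defined by
$$u\mapsto\phi(\sqrt u)^2\ \text{ is concave on }\mathbb R_+^k .$$
Members of $\mathcal C$ are non-decreasing, because a nonnegative concave function on $\mathbb R_+^k$ is non-decreasing. Neither class contains the other: $x^2$ lies only in $\mathcal S$, and $\ln(1+x_1+x_2)$ lies only in $\mathcal C$.

**Proposition 1.** *The following hold on every network.*

1. *If all $\phi_i\in\mathcal C$, then $u\mapsto J(\sqrt u)$ is strictly concave.*
2. *If all $\phi_i\in\mathcal S$, then $J$ is supermodular.*
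3. *Every concave interaction function belongs to $\mathcal C$.*

See Appendix A. With a concave $f$ and large weights, the revenue in the model of [1] need not be concave in $x$. It is always concave in the squared actions.

**Theorem 1.** *Under Assumption 1, for any $\epsilon\in(0,1)$, a profile $x$ with $J(x)\ge(1-\epsilon)J^\star$ can be computed*

1. *in time polynomial in the instance size and $\log(1/\epsilon)$, if all $\phi_i\in\mathcal C$;*
2. *in time polynomial in the instance size, $W$ and $1/\epsilon$, if all $\phi_i\in\mathcal S$.*

The proof is in Appendix B. The corresponding prices are $p(x)$. The theorem also applies without a capacity when a bound on an optimal profile is known, by using that bound as $R$. For example, if all $\phi_i\le W$ and $a_i,b_i\in[1/W,W]$, then $J(x)\ge0$ forces $\|x\|_2\le\sqrt nW^2$.

### B. The Dichotomy

Our main result is the converse of Theorem 1.

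**Theorem 2.** *Let $\Phi$ be a monotone or additive library with $\Phi\not\subseteq\mathcal C$ and $\Phi\not\subseteq\mathcal S$. There are constants $R<\infty$ and $\epsilon_0>0$ such that it is NP-hard to approximate $J^\star$ within a factor $1-\epsilon_0$ for $\Phi$-games with capacity $R$. Furthermore:*

1. *The hard instances have acyclic networks of bounded degree. Their parameters and interaction functions come from a fixed finite set.*
2. *If each member of $\Phi$ is Lipschitz, the best-response map can also be required to be a contraction in the maximum norm.*
3. *If each member of $\Phi$ is bounded, the result also holds with $R=\infty$.*

The proof, in Appendix C, turns each of the two failures into a gadget. A function outside $\mathcal C$ yields a small market in which exactly two consumption levels of one agent are optimal for the monopolist. A function outside $\mathcal S$ makes it profitable to set two such agents to different levels. Together these encode MAX-CUT.

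By item 1, the hardness is not caused by multiple equilibria or by large numbers. The hard instances satisfy Assumption 1 with constant $W$ whenever the functions used are Hölder and efficiently computable. For such libraries the two theorems are therefore complementary. We call a library *tractable* if Theorem 1 applies to its instances that satisfy Assumption 1, and *hard* if the conclusion of Theorem 2 holds.

The first gadget also determines when local search, such as the gradient method of [1], can be trapped.

**Corollary 1.** *Let $\Phi$ be monotone. Every local maximizer of $J$ is global, in every $\Phi$-game with finite capacity, if and only if $\Phi\subseteq\mathcal C$.*

See Appendix D.

### C. Explicit Criteria

For the pairwise model, the dividing line is monotonicity.

**Corollary 2.** *Let $f:\mathbb R_+\to\mathbb R_+$ be continuous. The model $\phi_i(x)=\sum_jG_{ij}f(x_j)$ is tractable if $f$ is non-decreasing, and hard otherwise. If $f$ is $\alpha$-Lipschitz, hardness persists under the uniqueness condition $2b_i>\alpha\sum_jG_{ij}$ of [1].*

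Indeed, a sum of non-decreasing functions of single variables lies in $\mathcal S$. If $f$ is not non-decreasing, it lies in neither class. The last claim is checked in Step 4 of Appendix C.

Next, let $\Phi_{f,g}$ consist of all functions $g(\sum_{j=1}^kG_jf(x_j))$ with $k\geq1$ and positive rational weights. This includes the pairwise model, where $g(z)=z$, and nonlinear responses to aggregate activity as in [5], [6], where $f(x)=x$.

**Theorem 3.** *Let $f,g:\mathbb R_+\to\mathbb R_+$ be continuous, vanish at $0$, and be twice continuously differentiable with positive derivative on $(0,\infty)$. Then $\Phi_{f,g}$ is tractable if*

1. *$g$ is convex, or*
2. *for some $r\in(0,2]$, both $x\mapsto f(x)^{1/r}$ and $x\mapsto g(x^r)$ are root-concave.*

*Otherwise it is hard.*

See Appendix E. Condition 2 says that the interaction factors through a power mean of exponent at most 2. It resembles the classical convexity criterion for quasi-arithmetic means [18, Ch. III].

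## IV. Examples

### A. Common Forms of Interaction

**Response to the aggregate.** For $f(x)=x$, Theorem 3 says that the model is tractable if $g$ is convex or $g(z)g'(z)/z$ is non-increasing, and hard otherwise. The Hill response $g(z)=z^h/(1+z^h)$ is thus tractable for $0<h\le1$ and hard for $h>1$.

More generally, let $g$ be S-shaped: continuous, bounded, non-decreasing, and strictly convex near $0$, with $g(0)=0$. Then $g(z)/z$ increases near $0$, so $g\notin\mathcal C$. Since $g$ is not convex, $g(x_1+x_2)\notin\mathcal S$. Every such response is hard, with or without a capacity.

**CES interaction.** Consider $(\sum_jG_{ij}x_j^r)^{1/r}$ with $r>0$, an aggregate of the kind used in [7]. By Theorem 3 it is tractable for $r\le2$ and hard for $r>2$. For $1<r\le2$ it is in general neither concave nor supermodular, so root-concavity is what makes it tractable.

**Weakest link and best shot.** The library $\{\min(x_1,x_2)\}$ is tractable, while $\{\max(x_1,x_2)\}$ is hard.

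**Mixed populations.** The libraries $\{x^2\}$ and $\{\ln(1+x_1+x_2)\}$ are each tractable, but their union is hard.

### B. The Two Gadgets for a Hill Response

Take $g(z)=z^2/(1+z^2)$ and $R=\infty$, and set $a_i=0$ for illustration. Let a source with action $s$ and $2b=1$ influence one agent with $2b=1/16$. After optimizing the second agent's action, the revenue is
$$4g(s)^2-s^2=-s^2\Big(\frac{1-s^2}{1+s^2}\Big)^2 ,$$
which is maximized exactly at $s=0$ and $s=1$.

Now take two such sources $s,s'$ and add an agent with interaction $g(2s+2s')$. She contributes a multiple of $g(2s+2s')^2$, which equals $0$, $16/25$ and $256/289$ when $s+s'=0,1,2$. Since $256/289<2\cdot16/25$, this is a linear function of $s+s'$ plus a positive reward for $s\ne s'$.

## V. Conclusions

For monotone or additive libraries, and under the regularity in Assumption 1, optimal pricing is tractable on all networks when the interactions are all supermodular and non-decreasing, or all root-concave. In every other case it is NP-hard to approximate within some constant factor. That constant depends on the library, and we do not determine the best achievable ratio. It also remains open to classify the problem when the equilibrium is selected against the monopolist. Theorem 2 applies to that variant, but Theorem 1 need not.

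## Appendix

The *mixed difference* of a function $E$ on $\{s_0,s_1\}\times\{t_0,t_1\}$, where $s_0<s_1$ and $t_0<t_1$, is
$$E(s_0,t_0)+E(s_1,t_1)-E(s_0,t_1)-E(s_1,t_0).$$
A function on a finite product of chains is supermodular if and only if all its mixed differences, in all pairs of coordinates, are nonnegative [14].

### A. Proof of Proposition 1

For item 1, put $\psi_i(u)=\phi_i(\sqrt u)^2$. Then
$$J(\sqrt u)=\sum_i\Big(a_i\sqrt{u_i}+\sqrt{u_i\,\psi_i(u)}-2b_iu_i\Big).$$
The geometric mean is concave and non-decreasing, so the middle terms are concave. The sum $\sum_ia_i\sqrt{u_i}$ is strictly concave.

For item 2, consider $x_i\phi_i(x)$. Its mixed differences in $(x_i,x_j)$ are nonnegative because $\phi_i$ is non-decreasing. Those in two other coordinates are nonnegative because $\phi_i$ is supermodular. The remaining terms of $J$ are separable.

For item 3, a nonnegative concave $\phi$ is, on the open orthant, the minimum of its supporting affine functions $c+d^\top x$. Each has $d\ge0$ and $c\ge\phi(0)\ge0$. The function
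$$(c+d^\top\sqrt u)^2=c^2+2c\sum_jd_j\sqrt{u_j}+\sum_{j,l}d_jd_l\sqrt{u_ju_l}$$
is concave. Hence so is the minimum $\phi(\sqrt u)^2$, and continuity extends this to the boundary. ∎

### B. Proof of Theorem 1

Assumption 1 gives $\phi_i\le2W^2$ on $X^n$, and therefore
$$|J(x)-J(y)|\le8nW^2\|x-y\|_\infty^\gamma\qquad\text{if }\|x-y\|_\infty\le1.\tag{4}$$
Taking $x_1=1/(4W^2)$ and all other actions zero shows that $J^\star\ge1/(8W^3)$. It thus suffices to reach additive error $\epsilon'=\epsilon/(8W^3)$.

For item 1, let $T=\mathrm{poly}(n,W)$ exceed $1+\max|J|$. By Proposition 1, the set
$$\{(u,t):u\in[0,R^2]^n,\ -T\le t\le J(\sqrt u)\}$$
is convex. It has known inner and outer balls whose radii are polynomial in $n$ and $W$ or inverse polynomial. Approximate evaluation of $J$ gives a weak membership oracle for it. A linear function can be weakly maximized over such a body to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$ [19, Sec. 4.3]. We maximize $t$ with $\delta$ a sufficiently large fixed power of $\epsilon'/(nW)$, project $u$ onto the box, and round $\sqrt u$. By (4) and $|\sqrt u-\sqrt{u'}|\le|u-u'|^{1/2}$, the error is at most $\epsilon'$.

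For item 2, use a uniform grid of mesh $h\le1$ with $8nW^2h^\gamma\le\epsilon'/2$. It has $\mathrm{poly}(n,W,1/\epsilon)$ points in each coordinate. Put $\zeta=\epsilon'/(4n^2W^2)$, and let $\tilde J$ be a deterministic evaluation of
$$J(x)+\zeta\sum_{i<j}x_ix_j$$
with error at most $\zeta h^2/4$. The added term raises the mixed difference on every grid cell by $\zeta h^2$, so $\tilde J$ is exactly supermodular on the grid. The grid is the lattice of down-sets of $n$ disjoint chains. A supermodular function on such a lattice can be maximized in time polynomial in the total length of the chains [20]. Since $|\tilde J-J|\le\epsilon'/4$ on the grid, the maximizer has total error at most $\epsilon'$. ∎

### C. Proof of Theorem 2

Write $\beta_i=2b_i$, and call the $i$th summand of (3) the *term* of agent $i$. Until Step 4 we allow real parameters and $a_i=0$.

The capacity $R$ is a large rational constant, or $\infty$ if the members of $\Phi$ are bounded. In both cases each member is bounded on $X^k$. All maxima below are attained and depend continuously on the actions held fixed. For $R=\infty$ this holds because of the quadratic parts of the terms.

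We use two kinds of auxiliary agents.

- An *anchor* with target $c>0$ and stiffness $K$ is a source with term $K(2cx-x^2)=Kc^2-K(x-c)^2$.
- The *followers* of a tuple of agents with actions $y$ are $L$ agents with interaction $\phi(y)$, $a=0$ and $\beta=L/4$, who influence nobody. For large $L$ their optimal action $2\phi(y)/L$ lies in $X$, and together they contribute $\phi(y)^2$.

#### Step 1: Producing ties

**Lemma 2.** *Let $D=\{x^2:x\in X\}^k$, let $\psi:D\to\mathbb R_+$ be bounded and continuous, and let $a>0$. Put $\Psi(u)=\psi(u)+a\sum_j\sqrt{u_j}$, and let $\hat\Psi$ be its least concave majorant. Suppose that $\hat\Psi(\bar u)>\Psi(\bar u)$ at an interior point $\bar u$, and that one of the following holds:*

1. *$R=\infty$;*
2. *$\psi$ is non-decreasing;*
3. *$k=1$ and $aR>\max_{u\le\bar u}\Psi(u)$.*

*Then $\Psi(u)-\beta^\top u$ has at least two maximizers for some $\beta\in(0,\infty)^k$.*

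By continuity, such a point $\bar u$ exists whenever $\Psi$ is not concave.

*Proof.* Let $\beta$ be a supergradient of $\hat\Psi$ at $\bar u$, and set
$$d(u)=\hat\Psi(\bar u)+\beta^\top(u-\bar u)-\Psi(u)\ge0.$$
If $R=\infty$, then $d\ge0$ and $\Psi\ge a\sum_j\sqrt{u_j}$ force $\beta>0$, so $d$ grows linearly at infinity.

By the definition of $\hat\Psi$, there are finitely supported random vectors $u_\nu$ with mean $\bar u$ and $\mathbb E\,d(u_\nu)\to0$. Hence $M=\{d=0\}$ is nonempty and compact, and it is the set of maximizers. For each $\delta>0$ there is $c_\delta>0$ with $d(u)\ge c_\delta(\operatorname{dist}(u,M)-\delta)$ on $D$. It follows that $\mathbb E\operatorname{dist}(u_\nu,M)\to0$, and so $\bar u\in\operatorname{conv}M$. Since $\bar u\notin M$, the set $M$ has at least two points.

It remains to prove $\beta>0$ when $R<\infty$. In case 2, $\beta_j\le0$ would force $u_j=R^2$ throughout $M$. In case 3, $\beta\le0$ would force $M\subset(\bar u,R^2]$. Both contradict $\bar u\in\operatorname{conv}M$. ∎

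**Lemma 3.** *For any $V:X\to\mathbb R$, there are only countably many pairs $(a,\beta)$ for which $V(s)+as-\beta s^2$ has three or more maximizers.*

*Proof.* For each such pair, choose three maximizers. The points $(s,s^2)$ span a nondegenerate triangle. Let $\ell(s,t)=\mu-as+\beta t$, where $\mu$ is the maximum value. Then $\ell(s,s^2)\ge V(s)$, with equality at the three vertices.

For a second pair with affine function $\ell'$, we have $\ell'\ge\ell$ on the first triangle and $\ell'\le\ell$ on the second. If their interiors meet, then $\ell=\ell'$ and the pairs coincide. So distinct pairs give disjoint open triangles, of which there can be only countably many. ∎

#### Step 2: Switches

A *switch* is a group of sources and followers with one distinguished source, its *head*. Given the head's action $s$, the largest total of the group's terms must have the form
$$U(s)=V(s)+as-\beta s^2 ,$$
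where $a,\beta>0$, $V$ is bounded and continuous, and $U$ has exactly two maximizers $s_0<s_1$. For an integer $K$, we can replace $U$ by $KU$: multiply the parameters of the sources by $K$ and take $K$ copies of each follower.

**Lemma 4.** *For all sufficiently large $R$, the following hold.*

1. *A non-decreasing $\phi\notin\mathcal C$ yields a switch. After reordering the arguments of $\phi$, there is $z\in X^{k-1}$ with positive entries such that $\phi(s_0,z)<\phi(s_1,z)$.*
2. *A univariate interaction function $f$ that is not non-decreasing yields a switch.*

*Proof.* For item 1, take $R$ so large that $\psi(u)=\phi(\sqrt u)^2$ is not concave on $D$. For small $a'>0$, neither is $\psi(u)+a'\sum_j\sqrt{u_j}$. Lemma 2 gives $\beta'>0$ and two maximizers, which we may assume differ in the first coordinate. Define
$$V(s)=\max_{z\in X^{k-1}}\Big[\phi(s,z)^2+\sum_{j\ge2}(a'z_j-\beta_j'z_j^2)\Big].\tag{5}$$
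This function is bounded, continuous, nonnegative and non-decreasing. It is realized by $k-1$ sources and the followers of $(s,z)$.

The function $V(\sqrt u)$ is not concave. Otherwise $V(\sqrt u)+a'\sqrt u-\beta_1'u$ would be strictly concave, although it has two maximizers. Choose $a>0$ so small that $V(\sqrt u)+a\sqrt u$ is still not concave, and avoid the countably many values of $a$ that occur in Lemma 3. Lemma 2 with $k=1$ gives $\beta>0$ for which $U$ has at least two maximizers, hence exactly two.

If $V(s_0)=V(s_1)$, then $V$ is constant on $[s_0,s_1]$, so $U$ is strictly concave there. This is impossible, so $V(s_0)<V(s_1)$. A point $z$ attaining (5) at $s_1$ then satisfies $\phi(s_0,z)<\phi(s_1,z)$. A small perturbation makes its entries positive.

For item 2, take $V=f^2$, realized by followers of the head. The function $\psi(u)=f(\sqrt u)^2$ is nonnegative and not non-decreasing, so it is not concave on $\mathbb R_+$. Fix a chord that lies strictly above $\psi$ at some $\bar u>0$. For some $a^*>0$ and all $a\le a^*$, the same violation of concavity holds for $\psi(u)+a\sqrt u$. Take $R$ so large that $D$ contains the chord's endpoints and case 1 or 3 of Lemma 2 holds for all $a\in[a^*/2,a^*]$. Choose $a$ in this interval outside the exceptions of Lemma 3. ∎

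#### Step 3: Edge gadgets

An *edge gadget* is a group of agents attached to two heads with actions $s,s'$. Let $c$ be the actions of its anchors. Let $E(s,s',c)$ be the largest total of the terms of its other agents, plus any amount that these agents add to the terms of the heads. We construct gadgets with the following property.

> **(E)** The function $E$ is continuous and satisfies $|E|\le C(1+s+s')$ for a constant $C$. With the anchors at their targets, its mixed difference on $\{s_0,s_1\}^2$ is negative.

Continuity and the growth bound will be immediate from boundedness of the interaction functions.

*Case A: $\Phi$ is monotone.* Take $\phi\in\Phi\setminus\mathcal C$ and $\phi'\in\Phi\setminus\mathcal S$. After reordering its arguments, $\phi'$ has a negative mixed difference on a rectangle
$$\{w_1,w_1+h_1\}\times\{w_2,w_2+h_2\},$$
with the other arguments fixed at $w_3,w_4,\dots$. By continuity we may take all $w_j>0$. Choose $R$ so large that this rectangle is interior and Lemma 4 applies to $\phi$. Put $t_\sigma=\phi(s_\sigma,z)$ for $\sigma\in\{0,1\}$, so that $t_0<t_1$.

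Mixed differences add when a rectangle is subdivided. We can therefore make $h_1,h_2$ arbitrarily small without decreasing $w_1,w_2$.

The gadget has two *relays*, one for each head. Relay $l\in\{1,2\}$ has interaction $\phi$, applied to its head and to anchors with targets $z$. Its parameters are
$$\beta^{(l)}=\frac{t_1-t_0}{2h_l},\qquad a^{(l)}=2\beta^{(l)}w_l-t_0 ,$$
and $a^{(l)}>0$ when $h_l$ is small. If its head plays $s_\sigma$ and its anchors are on target, its term at action $y_l$ equals
$$r_l(\sigma)-\beta^{(l)}(y_l-w_l-\sigma h_l)^2$$
for a constant $r_l(\sigma)$.

One more agent has interaction $\phi'$, applied to $y_1$, $y_2$ and anchors with targets $w_3,w_4,\dots$. Her parameters are $a=A$ and $\beta=1/(4\eta)$. For small $\eta$ her optimal action lies in $X$, and she contributes $\eta\chi(y_1,y_2)$, where $\chi=(A+\phi')^2$. Fix $A$ so large that $\chi$ has a negative mixed difference on the rectangle.

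Since $\chi$ is bounded, the optimal $y_l$ is within $O(\sqrt\eta)$ of the maximizer of the relay's own term. With the anchors on target, continuity of $\chi$ gives
$$E(s_\sigma,s_\tau)=r_1(\sigma)+r_2(\tau)+\eta\,\chi(w_1+\sigma h_1,\,w_2+\tau h_2)+o(\eta).$$
The terms $r_1,r_2$ do not affect the mixed difference. Hence (E) holds for small $\eta$.

*Case B: $\Phi$ is additive and contains a univariate $f$ that is not non-decreasing.* Take $0<y_0<y_1<R$ with $f(y_0)>f(y_1)$, and use the switch from item 2 of Lemma 4. Here the gadget will influence the heads.

Fix $\bar z>0$ in $X$ with $f(\bar z)<\sup_Xf$, and define
$$H(t)=\max_{z\in X}\big[tf(z)+2\bar zz-z^2\big],\qquad t\ge0 .$$
This function is convex, and $f(z)$ is a subgradient for every maximizer $z$. Call $t$ *regular* if $f$ takes a single value $\theta(t)$ on the maximizers. All but countably many $t$ are regular, and so is $t=0$. Along regular points, $\theta$ is non-decreasing. It tends to $f(\bar z)=\theta(0)$ as $t\downarrow0$ and to $\sup_Xf$ as $t\to\infty$.

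There is $G>0$ such that $Gs_0$ and $Gs_1$ are regular and
$$\theta_0:=\theta(Gs_0)<\theta(Gs_1)=:\theta_1 .$$
If $s_0=0$, take $Gs_1$ large and regular. Otherwise choose $t>0$ such that all $t(s_1/s_0)^j$, $j\in\mathbb Z$, are regular. Along this sequence $\theta$ must increase strictly at some step, and that step determines $G$.

By subdividing $[y_0,y_1]$, we can make $y_1-y_0$ arbitrarily small without decreasing $y_0$ or losing $f(y_0)>f(y_1)$. Then
$$\tilde\beta=\frac{\theta_1-\theta_0}{2(y_1-y_0)},\qquad \tilde a=2\tilde\beta y_0-\theta_0$$
are positive, and $(\tilde a+\theta_\sigma)/(2\tilde\beta)=y_\sigma$.

The gadget has a source with action $z$ and term $2\bar zz-z^2$, and a relay with action $y$ and parameters $\eta\tilde a,\eta\tilde\beta$. The source influences the first head with weight $G$ and the relay with weight $\eta$. The relay influences the second head with weight $\eta^2$. Additivity allows a head to receive the sum of several such influences. Thus
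$$E(s,s')=\max_{z,y}\Big[Gsf(z)+2\bar zz-z^2+\eta y\big(\tilde a+f(z)-\tilde\beta y\big)+\eta^2s'f(y)\Big].$$

Fix $s=s_\sigma$ and $s'\in\{s_0,s_1\}$, and let $\eta\to0$. After maximizing over $y$, the last two summands are $O(\eta)$ uniformly in $z$. Hence $f(z)\to\theta_\sigma$ along maximizers. Given $z$, the optimal $y$ maximizes $y(\tilde a+f(z)-\tilde\beta y)+\eta s'f(y)$, so $y\to y_\sigma$. Substituting the maximizer for each value of $s'$ into the problem for the other gives
$$E(s_\sigma,s_1)-E(s_\sigma,s_0)=\eta^2(s_1-s_0)f(y_\sigma)+o(\eta^2).$$
The mixed difference is therefore $\eta^2(s_1-s_0)(f(y_1)-f(y_0))+o(\eta^2)$. Hence (E) holds for small $\eta$.

#### Step 4: Reduction from MAX-CUT

There is a constant $\epsilon_1>0$ such that estimating the maximum cut of a cubic graph with $m$ edges within additive error $\epsilon_1m$ is NP-hard [21]. Given such a graph, orient its edges arbitrarily. Place a switch scaled by $K$ at each vertex, and a separate edge gadget on each edge. Give all anchors stiffness $K$.

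With the anchors on target, (E) lets us write
$$E(s_\sigma,s_\tau)=e+\lambda s_\sigma+\mu s_\tau+\kappa\,\mathbf 1[\sigma\ne\tau],\qquad\kappa>0,$$
where $-2\kappa$ is the mixed difference. For each edge, subtract $\lambda$ from the parameter $a$ of its first head and $\mu$ from that of its second. These parameters remain positive for large $K$. Put $\tilde E=E-e-\lambda s-\mu s'$ and $d=\max U-U$.

Once the actions of heads and anchors are fixed, the remaining agents split into independent groups. Maximizing over them turns $J$ into
$$C_Km-K\sum_vd(s_v)-K\sum_{\text{anchors }i}(x_i-c_i)^2+\sum_{\text{edges}}\tilde E ,\tag{6}$$
where $c_i$ is the target of anchor $i$ and $C_K$ does not depend on the graph.

Let $\sigma_v\in\{0,1\}$ index the point of $\{s_0,s_1\}$ nearest to $s_v$. For an edge $vv'$, let $P$ be $d(s_v)+d(s_{v'})$ plus the squared deviations of its anchors. We claim that, for each $\delta>0$ and all large $K$,
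$$\tilde E\le\kappa\,\mathbf 1[\sigma_v\ne\sigma_{v'}]+\delta+\tfrac K3P\tag{7}$$
for all values of the arguments. If $P$ is below a small threshold, the heads are close to $s_{\sigma_v},s_{\sigma_{v'}}$ and the anchors are close to their targets, so (7) follows from continuity. Above that threshold, $\tilde E/P$ is bounded. For $R=\infty$ this uses the growth bound in (E) and the quadratic growth of $d$. This proves the claim.

Each vertex lies on three edges. Summing (7) and using (6) gives the upper bound in
$$C_Km+\kappa\cdot\mathrm{maxcut}\ \le\ J^\star\ \le\ C_Km+\kappa\cdot\mathrm{maxcut}+\delta m .\tag{8}$$
The lower bound follows by placing the heads according to a maximum cut and the anchors on target.

The construction uses finitely many parameter values and weights, independent of the graph. Replace them by nearby positive rationals. Optimal profiles satisfy $\sum_ix_i^2=O(m)$ both before and after this change. This is clear for $R<\infty$. For $R=\infty$ it follows from $0\le J\le\sum_i(C'x_i-C''x_i^2)$ with positive constants $C',C''$. A sufficiently small change therefore moves $J^\star$ by at most $\delta m$.

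Take $\delta=\kappa\epsilon_1/10$. Since $J^\star=O(m)$, a $(1-\epsilon_0)$-approximation of $J^\star$ with a small enough constant $\epsilon_0$ estimates the maximum cut within $\epsilon_1m$.

The network has bounded degree. It is acyclic in Case A, where arcs run from sources to followers and relays, and from sources and relays to the last agent of a gadget. It is also acyclic in Case B, with the order gadget sources, relays, heads, followers.

For item 2 of the theorem, the Lipschitz constant of $\phi_i$ must be smaller than $\beta_i$ for every agent who is not a source. This holds for followers when $L$ is large, and for relays when $h_l$ or $y_1-y_0$ is small. It holds for the last agent in Case A when $\eta$ is small, and for the heads in Case B when $K$ is large. In the pairwise model, these choices give $2b_i>\alpha\sum_jG_{ij}$, as claimed in Corollary 2.

#### Step 5: Non-monotone functions of several variables

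It remains to treat an additive $\Phi$ containing a multivariate $\phi$ that is not non-decreasing. After reordering arguments, there is a positive rational vector $c$ such that $f=\phi(\cdot,c)$ is not non-decreasing. Build the instances of Case B for this $f$, with $R>\max_jc_j$.

Replace each summand $G_{ij}f(x_j)$ by $G_{ij}\phi(x_j,c')$, where $c'$ lists the actions of new anchors with targets $c$ and stiffness $K'$. This gives a $\Phi$-game. For every $\delta'>0$ and all large $K'$,
$$G_{ij}x_i\,|\phi(x_j,c')-\phi(x_j,c)|\le\delta'(1+x_i^2+x_j^2)+K'\|c'-c\|_2^2 .\tag{9}$$
Indeed, (9) holds for large $x_i+x_j$ because $\phi$ is bounded on $X^k$. For bounded $(x_i,x_j)$, it follows from uniform continuity when $c'$ is near $c$, and from the choice of $K'$ otherwise.

At an optimum, the terms of the old agents have a nonnegative sum, since these agents could all be set to zero. Thus they satisfy $\sum_ix_i^2=O(m)$, uniformly in $K'$. The number of replaced summands is a fixed multiple of $m$. By (9), the new optimum equals the old one plus a fixed multiple of $m$, up to $O(\delta'm)$. For small $\delta'$ the reduction is preserved. The new agents are sources, so acyclicity and bounded degree are preserved too. The contraction property is obtained as in Step 4, using the Lipschitz constant of $\phi$. ∎

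### D. Proof of Corollary 1

If $\Phi\subseteq\mathcal C$, the claim follows from Proposition 1, since $u\mapsto\sqrt u$ is a homeomorphism.

Otherwise take a switch from Lemma 4, and let $\bar s=(s_0+s_1)/2$. Increase the head's parameter $a$ by a small $\zeta>0$. We still have $U(s_0)+\zeta s_0>U(\bar s)+\zeta\bar s$, so the maximum of $J$ over $\{s\le\bar s\}$ is attained only with $s<\bar s$. That maximum is at most $\max U+\zeta\bar s$, which is below the value $\max U+\zeta s_1$ attainable at $s_1$. Both strict inequalities survive a small perturbation to positive rational parameters. A maximizer over $\{s\le\bar s\}$ is then a local maximizer of $J$ that is not global. ∎

### E. Proof of Theorem 3

The library is monotone. By Theorems 1 and 2, it suffices to show that condition 1 is equivalent to $\Phi_{f,g}\subseteq\mathcal S$, and condition 2 to $\Phi_{f,g}\subseteq\mathcal C$. Both classes are closed under continuous pointwise limits, so we may use real weights.

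A mixed partial derivative of a member equals $G_jG_lf'(x_j)f'(x_l)g''(z)$, where $z=\sum_jG_jf(x_j)$ can be any positive number. This proves the first equivalence.

For the second, put $F(u)=f(\sqrt u)$, $\Gamma=g^2$ and $q=r/2\in(0,1]$. Condition 2 says that $F^{1/q}$ and $\tilde\Gamma(t)=\Gamma(t^q)$ are concave. In that case
$$\Gamma\Big(\sum_jG_jF(u_j)\Big)=\tilde\Gamma\Big(\Big[\sum_jG_j\big(F(u_j)^{1/q}\big)^q\Big]^{1/q}\Big)$$
is concave, since $\tilde\Gamma$ and the weighted power mean of exponent $q\le1$ are concave and non-decreasing.

Conversely, suppose that $\Phi_{f,g}\subseteq\mathcal C$. Fix $u,z>0$ and $0<G\le z/F(u)$. Consider a member with weight $G$ on its first argument, using a second argument if needed to bring the weighted sum to $z$. Concavity in the first squared argument gives
$$G\,\Gamma''(z)F'(u)^2+\Gamma'(z)F''(u)\le0 .$$
Letting $G\downarrow0$ yields $F''\le0$. Taking $G=z/F(u)$ yields
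$$\frac{z\Gamma''(z)}{\Gamma'(z)}\le-\frac{F(u)F''(u)}{F'(u)^2}\qquad\text{for all }u,z>0 .$$
Let $\omega\in[0,\infty)$ be the infimum of the right side over $u$, and set $q=1/(1+\omega)$. The second derivative of $F^{1/q}$ has the sign of $\omega F'^2+FF''$, which is nonpositive. The second derivative of $\Gamma(t^q)$ has the sign of $z\Gamma''(z)-\omega\Gamma'(z)$ at $z=t^q$, which is also nonpositive. Thus condition 2 holds with $r=2q$. ∎
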